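# When Do Early Enrollees Speak for Late Ones? Exact Randomization and Sharp Horizons Under Rolling Enrollment

Claude

*Autonomous unpublished manuscript*

**Abstract.** When an online experiment is reviewed early, long-term outcomes exist only for the users who arrived first. Prediction-powered inference needs those users to be a random subsample, yet frequent visitors arrive first and may respond differently. We show that rolling enrollment contains an exact randomization. In any stationary population, rescaling each enrollment time by the user's time since the previous visit gives a virtual enrollment time that is uniform and independent of all covariates, surrogates, and potential outcomes. A filter based on it makes PPI++ valid without surrogacy, ignorability, or a fitted propensity, whatever the shape of the effect drift. We then determine how far ahead an early review can see. Suppose outcomes have matured for the first $a$ weeks of enrollment and visit logs reach $\ell$ weeks before launch. The effect on users enrolling by week $H$ is estimable at the root-$n$ rate if $H\le a+\ell$, and is otherwise unidentified. With Poisson visits at latent rates, the root-$n$ horizon is exactly $a+\ell+\sqrt{\ell(a+\ell)}$. Past the horizon we find the minimax exponent in two latent-rate models. There the band of damaging but undetectable violations widens polynomially relative to the standard error, for every diagnostic.

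## 1 Introduction

An early review of an A/B test has surrogates for all enrolled users and matured outcomes for the first few. Chen (2026) compares the available estimators and recommends PPI++ (Angelopoulos et al., 2023) over the surrogate index (Athey et al., 2019), because PPI++ does not need surrogacy. It does need outcomes that are missing completely at random (MCAR), and the calendar offers no such guarantee. When the effect drifts across enrollment cohorts through a channel the surrogate misses, Chen finds about 34% bias and 57% coverage for PPI++, and judges the failure beyond repair. This paper asks when it can be repaired, and how far beyond the matured cohort valid inference can reach.

Consider that paper's retailer. Enrollment runs for four weeks, conversion takes two, and the review is at week 2.5, so only the first half-week of enrollees is labeled. If customers enroll at their first visit, that cohort is rich in regulars, while the last cohort has been away for at least three and a half weeks. A campaign that mainly moves lapsed customers then shows a drifting effect although nothing about the world has changed.

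Two sources of drift must therefore be separated. Under *calendar drift*, the world changes during the experiment, and without further assumptions the past says nothing about the change. Under *composition drift*, the world is stationary and enrollment sorts users by activity, possibly along traits that no covariate records. Our results concern composition drift, which can take any smooth shape. Three lines of work bear on it.

The *experimentation literature* calls it heavy-user bias. Wang et al. (2019) remove its leading term with a jackknife, assuming independent daily visits that treatment does not affect. Wang, Huang, and Han (2025) reweight with a fitted survival model, assuming that participation is ignorable given covariates. Lindon and Kallus (2026) handle staggered entry by targeting the cumulative reward realized so far. We know of no exact correction for the effect on later enrollees under general visit processes.

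The *sampling and point-process literature* supplies our first tool. Politz and Simmons (1949) weight respondents by how often they were recently available. The return-time identity of Kac (1947) and its Palm version (Baccelli and Brémaud, 2003) imply that a fixed date falls uniformly within the gap containing it. This fact also underlies multiplicative censoring (Vardi, 1989). The fact is classical; our contribution is to turn it into a labeling design.

The *extrapolation literature* supplies the second. Good and Toulmin (1956) predict unseen species with signed weights, and Orlitsky et al. (2016) extend the range logarithmically. Polyanskiy and Wu (2019) obtain the minimax exponent by complex analysis; see also Eriksson (2026). Masoero et al. (2024) bring this viewpoint to forecasting user counts in A/B tests. Brown and Grabovsky (2024) find an arcsine exponent for the deterministic extrapolation of completely monotone functions, and that exponent reappears in one of our models.

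The contributions are as follows.

1. *An exact randomization inside rolling enrollment.* In every stationary population, a filter based on enrollment time and the previous visit yields an i.i.d. sample of the eventual enrollees with MCAR labels (Theorem 1).
2. *The horizon of an early review.* For three nested models of activity we find the exact boundary of root-$n$ estimation, and the minimax rate beyond it up to logarithms (Theorem 2).
3. *A detection-damage gap that grows with scale.* Past the horizon, biases polynomially larger than the standard error escape every test. They invalidate PPI++ along with the surrogate index (Proposition 3).

**Organization.** Section 2 gives the model and the randomization. Section 3 gives the horizons and the gap, Section 4 the resulting workflow, and Section 5 the limitations. The appendices contain the proofs.

## 2 Setup and Methods

### 2.1 Notation, Estimands, and Sampling Regime

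**Users and visits.** A user's *history* $\xi$ is the locally finite set of times at which the user would visit absent the experiment. Each visit carries a mark
$$W=(X,S(0),S(1),Y(0),Y(1)),$$
which lists the covariates, potential surrogates, and potential outcomes the user would have if enrolled at that visit. Marks may also contain latent variables. Write $\Delta=Y(1)-Y(0)$, and let $\theta_u\xi$ be the history with the time origin moved to $u$. A *population* is a $\sigma$-finite measure $\mu$ on marked histories. Infinite mass accommodates a steady flow of new and departing users.

**Assumption 1 (Stationarity).** *The measure $\mu$ is invariant under every $\theta_u$, and the $\mu$-integral of the number of visits in $(0,1]$ is positive and finite.*

Visits may be bursty and users arbitrarily heterogeneous. Outcomes may depend on the whole history, and treatment may change later visits, since post-enrollment behavior belongs to the mark.

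**Enrollment and labeling.** The experiment launches at time 0. A user enrolls at the first visit $E>0$ and receives an independent treatment $T\sim\mathrm{Bernoulli}(1/2)$. Let $\eta=\theta_E\xi$ be the history seen from enrollment. It determines the mark $W$ of the enrolling visit and the *recency* $R\in(0,\infty]$, the time from the previous visit to that one. A new user has $R=\infty$.

Four numbers describe a review, with $0<a<t\le H$ and $\ell\ge0$:

- Outcomes have matured for users with $E\le a$.
- Surrogates are available for users with $E\le t$.
- The target population is the users with $E\le H$.
- Visit logs cover the *look-back* window $[-\ell,0]$.

Let $P_x=\mu(\,\cdot\mid E\le x)$, with expectation $\mathbb E_x$. The review data come from $n$ i.i.d. draws from $P_t$. For each we see $E$, the look-back log, $X$, $T$, and $S=S(T)$. We also see $Y=Y(T)$ if $E\le a$. The estimand is
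$$\tau_H=\mathbb E_H[\Delta].$$
Taking $H=t$ targets users enrolled by the review, and taking $H$ to be the end of enrollment targets the eventual sample.

**The typical visit.** The Palm measure
$$Q(B)=\int\sum_{u\in\xi\cap(0,1]}\mathbf 1\{\theta_u\xi\in B\}\,\mu(d\xi)$$
describes the history seen from a typical visit. We scale $\mu$ so that $Q$ is a probability, write $Q[\cdot]$ for its expectation, and set $G(x)=Q[R\wedge x]$.

### 2.2 The Recency Filter

For a user with $E\le H$, define the *virtual enrollment time*
$$V=H\,\frac{E}{R\wedge H}.\tag{1}$$
Then $E\le V\le H$. A new user keeps the actual enrollment time, while a frequent visitor is delayed. The *recency filter* analyzes the experiment as if users had enrolled at $V$. Its sample is $\{V\le t\}$ and its labeled set is $\{V\le a\}$.

For $0<x\le H$,
$$V\le x\iff E\le x\ \text{ and there was no visit in }\bigl(-E(H/x-1),\,0\bigr].\tag{2}$$
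The window in (2) has length at most $H-x$, so the filter is computable whenever $\ell\ge H-a$. In the retail example with $H=t=2.5$, all enrolled customers stay in the sample. A matured label is kept if the customer made no visit in the $4E$ weeks before launch.

### 2.3 Structural Properties

Stationarity does not assume drift away.

**Proposition 1 (Composition drift can have any smooth shape).** *Let $p$ be a positive $C^1$ density on $[0,H]$ with $p'<0$, and let $\tau(\cdot)$ be any $C^1$ function on $[0,H]$. Some stationary population has enrollment density $p$ under $P_H$ and cohort effects $\mathbb E_H[\Delta\mid E=e]=\tau(e)$, while $(X,S(0),S(1))$ is independent of $E$.*

In particular, the linear effect drift of Chen's DGP 11 arises in a stationary population once enrollment is front-loaded. The flatter the enrollment curve, the larger the individual effects this requires. With exactly uniform enrollment, as in DGP 11 itself, drift must be calendar drift.

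**Theorem 1 (Exact randomization).** *Let Assumption 1 hold.*

1. *Under $P_H$, the virtual time $V$ is uniform on $(0,H)$ and independent of $(\eta,T)$. In particular, it is independent of all covariates, potential surrogates, and potential outcomes.*
2. *Given which of the $n$ users have $V\le t$, the marks of those users are i.i.d. from the target population $P_H$. Their labeling indicators $\mathbf 1\{V\le a\}$ are i.i.d. $\mathrm{Bernoulli}(a/t)$, independent of marks and treatments.*
3. *The filter labels a fraction $a/H$ of the target population. If $Q(R\ge H)>0$, no rule that selects among matured users, with selection independent of $\eta$ under $P_H$, labels a larger fraction.*

Thus the idealized calendar design of Chen (2026), with uniform enrollment and no drift, holds exactly in virtual time.

**Proposition 2 (PPI++ after the filter).** *Let Assumption 1 hold. Fix a predictor $\hat Y$ based on $(S,X)$ and a coefficient $\beta$, and suppose $Y$ and $\hat Y$ have finite variances. On the filtered sample, combine the between-arm differences in means as*
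$$\hat\tau=\hat\tau_Y^{\mathcal L}+\beta\bigl(\hat\tau_{\hat Y}^{\rm all}-\hat\tau_{\hat Y}^{\mathcal L}\bigr),\qquad \mathcal L=\{V\le a\}.$$
*Given arm sizes $n_d$ and labeled counts $n_{L,d}\ge1$, this estimator is exactly unbiased for $\tau_H$. Its variance is*
$$\sum_{d=0}^1\left[\frac{\operatorname{Var}_d(Y)}{n_{L,d}}+\Bigl(\frac1{n_{L,d}}-\frac1{n_d}\Bigr)\bigl\{\beta^2\operatorname{Var}_d(\hat Y)-2\beta\operatorname{Cov}_d(Y,\hat Y)\bigr\}\right],$$
*where the moments are those of arm $d$ under $P_H$.*

This is the MCAR variance of Chen (2026). Because Theorem 1 supplies i.i.d. sampling and MCAR labels exactly, that paper's results on cross-fitted predictors and the disagreement diagnostic also carry over under their remaining conditions.

**Remark 1 (Longer logs).** If $\ell\ge H$, then $R\wedge H$ and $V$ are observed. The proof of Theorem 1 shows that the unfiltered labels have the known propensity $(R\wedge a)/(R\wedge H)\ge a/H$ under $P_H$. Inverse-probability weighting and its augmented form (Robins et al., 1994) can therefore use every matured label. Also, users sorted by $V$ form an i.i.d. stream, as anytime-valid procedures require (Kilian et al., 2025).

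**Remark 2 (Weekly seasonality).** Suppose $\mu$ is invariant only under whole-week shifts and $a,t,H$ are whole weeks. Let $J=\lceil E\rceil$, put $\eta=\theta_J\xi$, and let $R$ count the weeks back to the previous active week. Replace $E$ in (1) by $J-U$, with $U$ an independent uniform variable on $(0,1)$. Theorem 1 then holds under arbitrary day-of-week and time-of-day patterns.

## 3 Results

### 3.1 The Horizon of an Early Review

The filter needs $\ell\ge H-a$. Shorter logs are common, since identifiers expire and trigger events may be newly instrumented. We ask what any estimator can do with them, in three nested models with outcomes in $[0,1]$.

- **Stationary ($\mathcal P_{\rm stat}$).** Only Assumption 1 is imposed.
- **Exponential gaps ($\mathcal P_{\rm exp}$).** In addition, the mark contains a latent $\Lambda\in[0,\infty)$ with $Q(R\ge r\mid\Lambda,Y(0),Y(1))=e^{-\Lambda r}$. The rate may change from visit to visit, which allows bursts and heavy-tailed gaps.
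- **Poisson visits ($\mathcal P_{\rm Poi}$).** In addition, under $Q$ and given $(\Lambda,Y(0),Y(1))$, the earlier visits form a Poisson process of rate $\Lambda$.

The joint law of $\Lambda$ and the potential outcomes is unrestricted. Define the minimax risk
$$\mathcal R_n(\mathcal P)=\inf_{\hat\tau}\sup_{\mu\in\mathcal P}\bigl\{\mathbb E(\hat\tau-\tau_H)^2\bigr\}^{1/2}$$
and the horizons
$$H^*_{\rm stat}=H^*_{\rm exp}=a+\ell,\qquad H^*_{\rm Poi}=a+\ell+\sqrt{\ell(a+\ell)}.$$

Each latent-rate model has an associated set in the complex plane:
$$K_{\rm exp}=[0,a+\ell],\qquad K_{\rm Poi}=\bigcup_{\ell\le x\le a+\ell}\{s:|s-x|^2\le\ell x\}.$$
Each set $K$ is compact and symmetric about the real axis. Each is also convex, the second as the projection of a convex set of pairs $(s,x)$. Every disk in the union has its real diameter inside $[0,H^*_{\rm Poi}]$, so in both cases
$$[0,H^*]\subseteq K\subseteq\{s:|s|^2\le H^*\operatorname{Re}s\}.\tag{3}$$
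For $H>H^*$, let $\omega$ be the probability that planar Brownian motion started at $H$ hits $K$ before the imaginary axis. This is the harmonic measure of $K$.

**Theorem 2 (Sharp horizons and minimax exponents).** *Fix $0<a<t\le H$ and $\ell\ge0$.*

1. *In each of the three models, if $H\le H^*$ then $\mathcal R_n\asymp n^{-1/2}$.*
2. *If $H>a+\ell$, then $\tau_H$ is not identified in the stationary model, and for every $n$*
$$\mathcal R_n(\mathcal P_{\rm stat})\ge\frac{H-a-\ell}{2(H+a+\ell)}.$$
3. *In either latent-rate model, if $H>H^*$ then, for all large $n$,*
$$c\,n^{-\omega/2}(\log n)^{-19}\le\mathcal R_n\le C\,n^{-\omega/2}.$$
*Here $c>0$ does not depend on $n$. The upper bound holds for every $n$, with $C$ depending only on $(a,\ell)$. Moreover,*
$$\frac2\pi\arcsin\frac{H^*}H\le\omega\le\frac{H^*}H<1,\tag{4}$$
*with equality on the left for exponential gaps.*

Three points help in reading the result.

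*The filter needs no more history than any other method.* Under stationarity alone, a week of pre-launch logs extends the horizon as much as a week of matured enrollment. Assuming exponential gaps restores identification past that horizon, but does not move it.

*Poisson visits more than halve the required look-back.* The condition $H\le H^*_{\rm Poi}$ is equivalent to
$$\ell\ge\frac{(H-a)^2}{2H-a}.$$
To see where the square root comes from, give a user with $N$ logged visits the weight $z^N$. Its second moment is $e^{\Lambda\ell(|z|^2-1)}$, so the Good–Toulmin argument needs $|z|\le1$. But enrollment at time $e$ discounts a user by $e^{-\Lambda e}$, which permits $|z|^2\le1+e/\ell$. As $a\to0$, the set $K_{\rm Poi}$ shrinks to a disk with horizon $2\ell$ and harmonic measure $2\ell/H$. These match the unseen-species threshold and the exponent of Polyanskiy and Wu (2019).

*Sample size is a poor substitute for history.* By (4), the upper bound tends to zero whenever $H=o(\log n)$, but the exponents can be very small (Table 1).

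**Table 1.** Exponent $r$ of the minimax error $n^{-r}$ in the retail example ($a=0.5$, $H=4$).

| Look-back $\ell$ (weeks) | Stationary | Exponential gaps | Poisson visits |
|---|---|---|---|
| 0 | unidentified | 0.040 | 0.040 |
| 1 | unidentified | 0.122 | between 0.238 and 0.341 |
| 2 | unidentified | 0.215 | 0.5 |
| 3.5 | 0.5 | 0.5 | 0.5 |

*Notes: entries are computed from Theorem 2 and ignore logarithmic factors. The range comes from (4).*

### 3.2 The Detection-Damage Gap

Under random labeling, Chen (2026) locates a band of violations that damage the surrogate index but usually escape the disagreement diagnostic. Both edges of that band shrink like $n^{-1/2}$, and PPI++ is safe throughout it. Past the horizon, both features fail.

**Proposition 3 (Undetectable damage past the horizon).** *Fix one of the three models and $H>H^*$. Fix any law of $W$ with binary outcomes and*
$$\kappa\le P(Y(1)=1\mid X,S(1))\le1-\kappa$$
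*for some $\kappa>0$. The model contains a population $\mu^0$ whose marks have this law, independently of the visits, and for which the following holds with some $c>0$.*

*Set $\bar\varepsilon_n=c$ in the stationary model and $\bar\varepsilon_n=c\,n^{-\omega/2}(\log n)^{-19}$ otherwise. For any $0\le\varepsilon_n\le\bar\varepsilon_n$ and all large $n$, there is a population $\mu^n$ in the model such that:*

1. *$\mu^n$ differs from $\mu^0$ only by a direct effect on $Y(1)$;*
2. *$\tau_H(\mu^n)-\tau_H(\mu^0)=\varepsilon_n$;*
3. *the total variation distance between the two laws of the review data tends to zero.*

The baseline $\mu^0$ has no drift and may have a valid, informative surrogate. By item 3, the power of any test against $\mu^n$ exceeds its size by $o(1)$.

Now take $\sqrt n\,\varepsilon_n\to\infty$. Any interval whose endpoints lie within $O_p(n^{-1/2})$ of the truth under $\mu^0$ has coverage tending to zero under $\mu^n$. This includes the labeled-only, PPI++, and correctly specified surrogate-index intervals.

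In the latent-rate models, the edges of the band therefore have ratio $n^{(1-\omega)/2}$ up to logarithms. The upper edge is sharp to that accuracy, since a bias of larger order than $n^{-\omega/2}$ is exposed by comparison with the estimator of Theorem 2.

## 4 Practical Recommendations

**Step 0: Judge whether calendar drift is plausible.** A holiday or an outage can violate Assumption 1. When $\ell\ge H$, Theorem 1 gives exact checks. In the filtered sample $V$ must be uniform, and permuting it against $(X,T,S)$ must leave the joint law unchanged. Passing these checks does not certify future outcomes.

**Step 1: Fix the target and retrieve the logs.** Choose $H$ and obtain $H-a$ weeks of pre-launch trigger events. For $H=t$, this is one outcome window.

**Step 2: Filter, then run PPI++.** Apply (2) at $x=t$ and $x=a$. Measure covariates relative to each user's enrollment time. A covariate tied to the launch date is not a function of $\eta$ and need not be independent of $V$.

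**Step 3: With short logs, shorten the target.** Report $\tau_{a+\ell}$, restricting the sample to $E\le a+\ell$ if necessary. Going further requires a model of activity. Past that model's horizon, an interval of root-$n$ width cannot be uniformly valid.

## 5 Discussion and Conclusion

Labeling by enrollment time looks like selection on unobservables. In a stationary population, the launch date acts as a random cut through each user's gap between visits, and recording that gap recovers the randomization. The length of the visit log then determines how far ahead an early review can see.

The results have limits. They assume enrollment at the first visit, persistent identifiers, and no interference, and they do not address calendar drift. The filter restores MCAR but not the normal approximation for rare outcomes. Past the horizon, our bounds differ by a logarithmic factor that we have not optimized, and the Poisson exponent is characterized as a harmonic measure without a closed form. We report no empirical evaluation.

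# Appendix

## A Proofs of the Structural Properties

### A.1 Proof of Theorem 1 (Exact Randomization)

For a fixed measurable set $B$ of histories, consider the measure
$$A\mapsto\int\sum_{u\in\xi\cap A}\mathbf 1\{\theta_u\xi\in B\}\,\mu(d\xi).$$
By Assumption 1 it is translation invariant and locally finite, so it equals $Q(B)$ times Lebesgue measure. A monotone class argument gives, for every measurable $b\ge0$,
$$\int\sum_{u\in\xi}b(u,\theta_u\xi)\,\mu(d\xi)=\iint b(u,\eta)\,du\,Q(d\eta).$$
A visit at $u>0$ is the enrolling visit exactly when $(0,u)$ contains no visit, that is, when $R(\theta_u\xi)\ge u$. Hence
$$\mu(E\in de,\ \eta\in d\eta)=\mathbf 1\{0<e\le R(\eta)\}\,de\,Q(d\eta).\tag{5}$$
In particular, $\mu(E\le x)=G(x)$, and
$$\mathbb E_H[b(\eta)]=\frac{Q[b(\eta)(R\wedge H)]}{G(H)}.\tag{6}$$

By (5), under $P_H$ and given $\eta$, the time $E$ is uniform on $(0,R\wedge H)$. So $V$ is uniform on $(0,H)$ given $\eta$. Treatment is independent of both, which proves part 1.

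Since $V\ge E$, conditioning $P_t$ on $\{V\le t\}$ is the same as conditioning $P_H$ on it. By part 1, this leaves the law of $(\eta,T)$ unchanged and makes $V$ an independent uniform variable on $(0,t)$. This proves part 2.

Finally, $P_H(E\le a\mid\eta)=(R\wedge a)/(R\wedge H)$, which equals $a/H$ on $\{R\ge H\}$. A selection probability that is constant in $\eta$ cannot exceed this value, which proves part 3. ∎

For Remark 2, sum over active weeks in place of visits, and use counting measure on $\mathbb Z$ in place of Lebesgue measure. Given $\eta$, the week $J$ is then uniform on $\{1,\dots,R\wedge H\}$, so $J-U$ is uniform on $(0,R\wedge H)$. For integer $x$, the events $\{J-U\le x\}$ and $\{E\le x\}$ coincide. The rest of the proof is unchanged.

### A.2 Proof of Proposition 1 (Shape of Composition Drift)

Let $\nu$ have density $-p'(r)$ on $(0,H)$ and an atom of mass $p(H)$ at $H$. Users of type $r$ visit with period $r$ and uniform phase, and have population mass $\nu(dr)/r$. This population is stationary, and the $Q$-law of $R$ is proportional to $\nu$.

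Give type $r<H$ the effect $\Delta(r)=(\tau p)'(r)/p'(r)$, and give type $H$ the effect $\tau(H)$. Draw covariates and surrogates independently of type and visits. Then
$$\nu[e,H]=p(e),\qquad\int_{[e,H]}\Delta\,d\nu=\tau(e)p(e),$$
and the claim follows from (5). ∎

### A.3 Proof of Proposition 2 (PPI++ After the Filter)

By Theorem 1, given the counts, the labeled and unlabeled users of the two arms form four independent i.i.d. samples from the corresponding arm laws under $P_H$. Arm $d$ contributes
$$\bar Y_{L}+\beta\,(1-n_{L,d}/n_d)\bigl(\bar{\hat Y}_U-\bar{\hat Y}_L\bigr),$$
where the second term is zero if all users in the arm are labeled. This has mean $\mathbb E_H[Y(d)]$. Adding the variances of its independent labeled and unlabeled parts, and summing over arms, gives the formula. ∎

## B Proof of the Upper Bounds in Theorem 2

A *weight* is a function $w$ of $E$ and the look-back log that vanishes for $E>a$. For a real weight, let $\hat\tau_w$ be the projection onto $[-1,1]$ of
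$$\frac{\sum_i2(2T_i-1)w_iY_i}{\sum_iw_i},$$
with $\hat\tau_w=0$ if the denominator vanishes. Put $D=G(H)/G(t)\ge1$.

**Lemma 1.** *Suppose $|\mathbb E_t[wb]-D\,\mathbb E_H[b]|\le\epsilon D$ for $b\in\{1,\Delta\}$, and $\mathbb E_t[w^2]\le\sigma^2$. Then the root mean squared error of $\hat\tau_w$ is at most $8\epsilon+12\sigma/\sqrt n$.*

*Proof.* Divide the numerator and denominator by $n$. Let $e_1$ and $e_2$ be their deviations from $D\tau_H$ and $D$. Then
$$\|e_1\|_2\le\epsilon D+2\sigma/\sqrt n,\qquad\|e_2\|_2\le\epsilon D+\sigma/\sqrt n.$$
If $|e_2|\le D/2$, the estimation error is at most $2(|e_1|+|e_2|)/D$. Otherwise it is at most $2\le4|e_2|/D$. In both cases it is at most $4(|e_1|+|e_2|)/D$. ∎

In the stationary model with $H\le a+\ell$, take $w=(H/a)\mathbf 1\{V\le a\}$. Theorem 1 gives $\epsilon=0$, and $\sigma\le H/a$, so the error is $O(n^{-1/2})$.

### B.1 Unbiased Weights on $K$

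In $\mathcal P_{\rm exp}$ we use weights that depend on $E$ and $R\wedge(E+\ell)$. In $\mathcal P_{\rm Poi}$ we use weights that depend on $E$ and the number $N$ of logged visits. Define
$$\mathcal Mw(\lambda)=\int_0^aQ\bigl[w\,\mathbf 1\{R\ge e\}\mid\Lambda=\lambda\bigr]\,de,\qquad g_\lambda(s)=\int_0^se^{-\lambda u}\,du,$$
where $w$ is evaluated at $E=e$. Within each model, $\mathcal M$ does not depend on the population. By (5) and (6), for bounded $b=b(Y(0),Y(1))$,
$$\mathbb E_t[wb]=\frac{Q[b\,\mathcal Mw(\Lambda)]}{G(t)},\qquad D\,\mathbb E_H[b]=\frac{Q[b\,g_\Lambda(H)]}{G(t)}.\tag{7}$$

**Lemma 2.** *There are a constant $B=B(a,\ell)$ and complex weights $w_s$, measurable in $s\in K$, such that for all $\lambda\ge0$*
$$\mathcal Mw_s(\lambda)=g_\lambda(s),\qquad\mathcal M|w_s|^2(\lambda)\le B^2g_\lambda(a).$$

*Proof.* For exponential gaps, take $w_s=\mathbf 1\{E\le s\}$ when $s\le a$. For $a<s\le a+\ell$, take
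$$w_s=(s/a)\,\mathbf 1\{E\le a,\ R\ge Es/a\}.$$
This is observable because $Es/a\le E+\ell$. We have $\mathcal Mw_s=\int_0^a(s/a)e^{-\lambda es/a}\,de=g_\lambda(s)$, and $B=1+\ell/a$ suffices. This also covers Poisson visits with $\ell=0$.

For Poisson visits with $\ell>0$, define the concave function
$$\gamma(e,u)=e+\ell-|e+\ell-u|^2/\ell.$$
Since $s\in K$, there is a smallest $e_0\in[0,a]$ with $\gamma(e_0,s)\ge0$. Put $e_1=a$ if $e_0\le3a/4$, and $e_1=a/2$ otherwise, so that $|e_0-e_1|\ge a/4$.

On the interval $I$ between $e_0$ and $e_1$, let $u(\cdot)$ be affine with $u(e_1)=e_1$ and $u(e_0)=s$. Set $z(e)=(e+\ell-u(e))/\ell$ and
$$w_s=\mathbf 1\{E\le e_1\}+\frac{s-e_1}{|e_0-e_1|}\,z(E)^N\,\mathbf 1\{E\in I\}.$$
The Poisson generating function gives
$$Q\bigl[z(e)^N\mathbf 1\{R\ge e\}\mid\lambda\bigr]=e^{-\lambda u(e)},\qquad Q\bigl[|z(e)|^{2N}\mathbf 1\{R\ge e\}\mid\lambda\bigr]=e^{-\lambda\gamma(e,u(e))}.$$
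By the first identity, the second term of $w_s$ contributes $g_\lambda(s)-g_\lambda(e_1)$. Hence $\mathcal Mw_s=g_\lambda(s)$.

At $e=e_1+v(e_0-e_1)$, concavity and $\gamma(e_1,e_1)=e_1\ge a/2$ give $\gamma(e,u(e))\ge(1-v)a/2$. So $\mathcal M$ applied to the squared modulus of the second term is at most
$$\frac{|s-e_1|^2}{|e_0-e_1|}\int_0^1e^{-\lambda(1-v)a/2}\,dv\le\frac{8|s-e_1|^2}{a^2}\,g_\lambda(a).$$
Since $K$ is bounded, the lemma follows. ∎

If $H\le H^*$, then $H\in K$. By (7), Lemma 1 applies to $\operatorname{Re}w_H$ with $\epsilon=0$ and $\sigma=B$. This completes the upper bounds in part 1.

### B.2 Continuation Past the Horizon

We use a Brownian form of the Carleman–Goluzin–Krylov formula (Aizenberg, 1993). Let $H>H^*$. The domain $\Omega=\{\operatorname{Re}s>0\}\setminus K$ is simply connected, because the convex set $K$ meets the imaginary axis exactly at 0.

Let $\omega(s)$ be the probability that Brownian motion from $s$ leaves $\Omega$ through $K$, so that $\omega(H)=\omega$. This function is harmonic, so it is the real part of an analytic function $\varphi$ on $\Omega$.

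Run Brownian motion from $H$ until it exits at a point $Z$. For $L\ge0$, the function $\exp\{L(\varphi-\varphi(H))\}$ evaluated along the path is a bounded martingale. Call its limit $M$. Along the path, $\omega(\cdot)$ tends to $\mathbf 1\{Z\in K\}$ almost surely. Therefore
$$|M|=e^{L(1-\omega)}\ \text{ on }\{Z\in K\},\qquad|M|=e^{-L\omega}\ \text{ otherwise}.$$

Let $\rho(s)=2H/(s+H)$. On $\operatorname{Re}s\ge0$ we have $|\rho(s)|\le2$, $|s\rho(s)|\le2H$, and $|g_\lambda(s)|\le\min(|s|,2/\lambda)$. Also $g_\lambda(H)\ge\frac12\min(H,1/\lambda)$. Together these give
$$|\rho(s)g_\lambda(s)|\le8\,g_\lambda(H).\tag{8}$$
Thus $\rho\,g_\lambda\exp\{L(\varphi-\varphi(H))\}$ is bounded and analytic on $\Omega$, and optional stopping yields
$$g_\lambda(H)=\mathbf E[M\rho(Z)g_\lambda(Z)].\tag{9}$$
Here $\mathbf E$ averages over the Brownian path only.

Define the weight
$$w=\operatorname{Re}\,\mathbf E\bigl[M\rho(Z)\,w_Z\,\mathbf 1\{Z\in K\}\bigr].$$
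Lemma 2 with (8) and (9) bounds its bias, and Jensen's inequality bounds its second moment:
$$|\mathcal Mw(\lambda)-g_\lambda(H)|\le8e^{-L\omega}g_\lambda(H),\qquad\mathcal M(w^2)(\lambda)\le4B^2e^{2L(1-\omega)}g_\lambda(a).$$
By (7), Lemma 1 applies with $\epsilon=8e^{-L\omega}$ and $\sigma=2Be^{L(1-\omega)}$. Taking $L=\frac12\log n$ gives
$$\mathcal R_n\le(64+24B)\,n^{-\omega/2}.$$

It remains to prove (4). The map $s\mapsto(s^2-H^{*2})^{1/2}$ sends the right half-plane slit along $[0,H^*]$ onto the right half-plane, and sends the slit to $[-iH^*,iH^*]$. The slit therefore has harmonic measure
$$\frac2\pi\arctan\frac{H^*}{\sqrt{H^2-H^{*2}}}=\frac2\pi\arcsin\frac{H^*}H.$$
The disk in (3) has harmonic measure $\operatorname{Re}(H^*/s)$ at $s$. Monotonicity in the set gives (4). ∎

## C Proofs of the Lower Bounds and Proposition 3

In Sections C.1 and C.2 we fix a latent-rate model and $H>H^*$. The constants $c,C>0$ may change from line to line and do not depend on $n$, $L$, or $\delta$. Write $K_\delta$ for the closed $\delta$-neighborhood of $K$.

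### C.1 A Perturbation That Is Small on $K$

Let $\omega_\delta(s)$ be the probability that Brownian motion from $s$ hits $K_\delta$ before the line $\operatorname{Re}s=-3\delta$.

**Lemma 3.** *For small $\delta$, we have $\omega_\delta(H)\le\omega+C\delta^{1/4}$.*

*Proof.* We use Beurling's estimate (Lawler, 2005, Section 3.8). Suppose a curve joins the circles of radii $r_1<r_2$ about the starting point. Then Brownian motion reaches the outer circle without hitting the curve with probability at most $C(r_1/r_2)^{1/2}$.

Put $r=\delta^{1/4}$, and stop the path from $H$ at its first point $Z'$ in $K_\delta\cup i\mathbb R$. We bound the probability that the event defining $\omega_\delta(H)$ occurs while the event defining $\omega$ does not. There are three cases.

*Case 1: $|Z'|\le r$.* The path reaches this disk before leaving the right half-plane. This has probability at most $\frac4\pi\arctan(r/H)\le Cr$.

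*Case 2: $|Z'|>r$ and $Z'\in K_\delta$.* By (3), $\operatorname{Re}Z'\ge cr^2$. The path must then travel distance $cr^2$ without hitting $K$. The set $K$ is convex, lies within $\delta$ of $Z'$, and has diameter at least $a$. By Beurling's estimate, the probability is at most $C(\delta/r^2)^{1/2}=Cr$.

*Case 3: $|Z'|>r$ and $Z'\in i\mathbb R$.* By (3), $Z'$ is at distance at least $cr^2$ from $K_\delta$. The path must travel that far without hitting a line at distance $3\delta$. Again the probability is at most $Cr$. ∎

**Lemma 4.** *For large $L$, put $\delta=L^{-4}$. There is a real function $f$ on $[1,\infty)$ with $|f(\lambda)|\le\lambda^{-2}$ whose transform $F(s)=\int_1^\infty f(\lambda)e^{-\lambda s}d\lambda$ is analytic on $\operatorname{Re}s>-2\delta$ and satisfies*
$$\sup_{K_{\delta/4}}|F|\le e^{-L},\qquad\int_0^HF(s)\,ds\ge c\,\delta^3e^{-L\omega}.$$

*Proof. Step 1: a function that is small near $K$.* The domain $\Omega_\delta=\{\operatorname{Re}s>-3\delta\}\setminus K_\delta$ is doubly connected. Let $\zeta(s)=(s-a)/(s+a+6)$. This function has modulus at most 1 on $\Omega_\delta$, and its only zero lies in $K$.

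Choose $\alpha\in[0,1)$ so that the harmonic conjugate of $-L\omega_\delta+\alpha\log|\zeta|$ has period in $2\pi\mathbb Z$. Exponentiating and dividing by $(s+4)^2$ gives a single-valued analytic function $U$ on $\Omega_\delta$ with
$$|U(s)|=e^{-L\omega_\delta(s)}\,|\zeta(s)|^\alpha\,|s+4|^{-2}.$$
Since $L\delta^{1/4}=1$, Lemma 3 gives $|U(H)|\ge ce^{-L\omega}$.

The function $\omega_\delta$ tends to 1 at $\partial K_\delta$. So for some $\delta'\in(\delta,3\delta/2)$ we have $\omega_\delta\ge1-1/L$ on $\Gamma=\partial K_{\delta'}$. The curve $\Gamma$ is convex with bounded length, and $|U|\le Ce^{-L}$ on it.

*Step 2: removing the hole.* For $\lambda\ge0$, define
$$\psi(\lambda)=\frac1{2\pi}\int_{\mathbb R}U(-2\delta+iy)\,e^{\lambda(-2\delta+iy)}\,dy.$$
Then $|\psi(\lambda)|\le Ce^{-2\delta\lambda}$. For $\operatorname{Re}s>-2\delta$, Fubini's theorem gives
$$\Psi(s):=\int_0^\infty\psi(\lambda)e^{-\lambda s}d\lambda=\frac1{2\pi}\int_{\mathbb R}\frac{U(-2\delta+iy)}{s+2\delta-iy}\,dy.$$
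Apply Cauchy's formula to the region right of the line $\operatorname{Re}s=-2\delta$ and outside $\Gamma$, where $U=O(|s|^{-2})$ at infinity. With $\Gamma$ oriented counterclockwise, for $s\notin\Gamma$,
$$\Psi(s)=U(s)\,\mathbf 1\{s\text{ outside }\Gamma\}+\frac1{2\pi i}\oint_\Gamma\frac{U(v)}{v-s}\,dv.$$
Hence $|\Psi|\le Ce^{-L}/\delta$ on $K_{\delta/2}$. Since $\omega<1$, we also have $|\Psi(H)|\ge ce^{-L\omega}$ for large $L$.

*Step 3: normalization.* Multiply $\psi$ by a constant of modulus one so that $\Psi(H)<0$, and then replace $\psi$ by its real part. This replaces $\Psi(s)$ by $\frac12\{\Psi(s)+\overline{\Psi(\bar s)}\}$. All the bounds are preserved, because $K$ is symmetric.

Put $f_0(\lambda)=\lambda\psi(\lambda-1)$ for $\lambda\ge1$. Its transform is $F_0=-(e^{-s}\Psi)'$. Cauchy's estimate gives $|F_0|\le Ce^{-L}/\delta^2$ on $K_{\delta/4}$. Since $0\in K$,
$$\int_0^HF_0=\Psi(0)-e^{-H}\Psi(H)\ge ce^{-L\omega}$$
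for large $L$. Finally, $|f_0(\lambda)|\le C\lambda e^{-2\delta\lambda}\le C\delta^{-3}\lambda^{-2}$. Take $f=c\delta^3f_0$ with $c$ small enough. ∎

### C.2 Proof of Proposition 3 in the Latent-Rate Models

*Step 1: the two populations.* Let $\Lambda$ have density $q(\lambda)=\lambda^{-2}$ on $[1,\infty)$ under $Q$.

- For $\mathcal P_{\rm Poi}$, take Poisson users whose constant rates have population mass $\lambda^{-1}q(\lambda)\,d\lambda$.
- For $\mathcal P_{\rm exp}$, take the stationary renewal process in which each gap is exponential with a fresh rate drawn from $q$. Attach that rate to the visit that ends the gap.

To obtain $\mu^0$, attach i.i.d. marks $W$ with the given law, independent of visits and rates. Write $m=P(Y(1)=1\mid X,S(1))$.

Let $h=f/q$ with $f$ from Lemma 4, so that $|h|\le1$. Define $\mu^1$ by changing the conditional probability of $Y(1)=1$ from $m$ to $m+\kappa h(\Lambda)$. Both populations lie in the model. By (6),
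$$\tau_H(\mu^1)-\tau_H(\mu^0)=\frac\kappa{G(H)}\int_0^HF\ge c\,\delta^3e^{-L\omega}.\tag{10}$$

*Step 2: reducing the divergence.* Let $O$ consist of $E$ and the look-back log, and put $\bar h=\mathbb E_t[h(\Lambda)\mid O]$. The two laws of one observation differ only in the outcome of a treated, labeled user. Given the other observed variables, its success probability moves from $m$ to $m+\kappa\bar h$. Since $m(1-m)\ge\kappa^2$, the $\chi^2$ divergence of one observation satisfies
$$\chi^2\le\mathbb E_t\bigl[\bar h^2\,\mathbf 1\{E\le a\}\bigr].\tag{11}$$

*Step 3: exponential gaps.* Earlier gaps are independent of $\Lambda$, so only the last gap is informative. Let $F_q$ be the Laplace transform of $q$. If the log is empty, then $\bar h=F(E+\ell)/F_q(E+\ell)$. Otherwise $R$ is observed and $\bar h=F'(R)/F_q'(R)$.

For $E\le a$ the arguments lie in $(0,a+\ell]$, where both denominators are bounded away from zero. Lemma 4 and Cauchy's estimate give
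$$\chi^2\le Ce^{-2L}\delta^{-2}.$$
The empty-log calculation also covers Poisson visits with $\ell=0$.

*Step 4: Poisson visits with $\ell>0$.* Given their number $N$, the logged visit times carry no information about $\Lambda$. For $e\le a$, put $x=e+\ell$ and
$$f_j(e)=\int f(\lambda)\,e^{-\lambda x}\frac{(\lambda\ell)^j}{j!}\,d\lambda=\frac{(-\ell)^jF^{(j)}(x)}{j!}.$$
Define $q_j(e)$ in the same way from $q$. The right side of (11) equals
$$\frac1{G(t)}\int_0^a\sum_{j\ge0}\frac{f_j(e)^2}{q_j(e)}\,de.$$

The disk with center $x$ and radius $\sqrt{\ell x}+\delta/4$ lies in $K_{\delta/4}$. Cauchy's estimate on this disk gives
$$|f_j(e)|\le e^{-L}(\ell/x)^{j/2}(1+c\delta)^{-j}.$$
Let $A_j$ be a Gamma variable with shape $j+1$ and unit scale. Then
$$q_j(e)=x\,(\ell/x)^j\,\mathbb E\bigl[A_j^{-2}\mathbf 1\{A_j\ge x\}\bigr]\ge c\,(\ell/x)^j(j+1)^{-2}.$$
The inequality is uniform over $x\in[\ell,a+\ell]$. Indeed, the expectation at $x=a+\ell$ is positive for every $j$, and $P(a+\ell\le A_j\le2j+2)\to1$. The factors $(\ell/x)^j$ cancel in the ratio, so
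$$\chi^2\le Ce^{-2L}\sum_{j\ge0}(j+1)^2(1+c\delta)^{-2j}\le Ce^{-2L}\delta^{-3}.$$

*Step 5: choosing $L$.* In both models, $\chi^2\le Ce^{-2L}L^{12}$. Take $L=\frac12\log n+7\log\log n$. Then $n\chi^2=O((\log n)^{-2})$. The total variation distance for $n$ observations is therefore at most
$$\tfrac12\{(1+\chi^2)^n-1\}^{1/2}\to0.$$
The separation (10) is at least $c\,n^{-\omega/2}(\log n)^{-19}$. Multiplying $h$ by a constant in $[0,1]$ gives any smaller separation $\varepsilon_n$ without increasing $\chi^2$. ∎

### C.3 The Stationary Model and Completion of Theorem 2

Let $H>a+\ell$ and choose $r\in(a+\ell,H)$. Take periodic visitors with uniform phase and period $r$ or $H$, with the two periods equally likely under $Q$. Attach independent marks as before. Perturb $Y(1)$ using $h=-1$ for period $r$ and $h=1$ for period $H$.

A user with $E\le a$ has an empty log under either period. By (5), the two periods are equally likely given $E$. So $\bar h=0$ for labeled users, and the law of the review data is unchanged. By (6), the estimand moves by
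$$\kappa\,\frac{H-r}{H+r}.$$
Scaling $h$ proves Proposition 3 in the stationary model.

Now take $m=\kappa=\frac12$ and compare the perturbations $h$ and $-h$. The data have the same law, while the estimands differ by $(H-r)/(H+r)$. Any estimator has root mean squared error at least half this amount under one of the two. Letting $r\downarrow a+\ell$ proves part 2 of Theorem 2.

For the remaining lower bounds, suppose two populations have estimands $\varepsilon$ apart, and their review data are at total variation distance at most $1/2$. Any estimator then errs by at least $\varepsilon/2$ with probability at least $1/4$ under one of them, so $\mathcal R_n\ge\varepsilon/4$. Proposition 3 thus gives the lower bound in part 3.

For part 1, use the Poisson baseline, which belongs to all three models, with the constant perturbation $h\equiv c/\sqrt n$. The separation is $\kappa c/\sqrt n$, and (11) gives $\chi^2\le c^2/n$. For small $c$, the total variation distance is below $1/2$. ∎
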